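\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,hyperref}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Mixed Hegselmann-Krause dynamics on the line]{Phase Transition for Mixed Hegselmann-Krause Dynamics on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the mixed Hegselmann-Krause (HK) model, an agent moves toward its neighbors within a confidence threshold $\epsilon$ by an amount set by a random degree of stubbornness. The sum of the opinions is therefore not conserved. We ask whether the phase transition of the Deffuant model on $\Z$ survives this loss. Let the initial opinions be independent and uniform on $[0,1]$. For the pair interaction, let the two members of a pair move at possibly different random rates, independent between pairs and with a fixed positive mean. We prove that the critical value is $1/2$ under every rule that selects the pairs from the past and selects each edge infinitely often. For the group interaction, let the degrees of stubbornness be independent, with the same law for all agents and with mean rates that are not summable in time. We prove fragmentation for $\epsilon<1/2$ and consensus for $\epsilon>1/2+1/96$. This covers the synchronous HK model on $\Z$. The two bounds meet at $1/2$ when the stubbornness tends uniformly to one. In general, the interval between them is left open.
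\end{abstract}

\maketitle

\section{Introduction}
The mixed Hegselmann-Krause (HK) model is due to Li \cite{mHK,mHK2}. In the version of \cite{mHK2}, agents meet along a social graph, either in pairs or in groups, and each of them draws its own degree of stubbornness at each step. We place the agents on $\Z$, with edges $(i,i+1)$. Agent $i$ has opinion $x_i(t)\in\mathbf{R}^d$ and degree of stubbornness $\alpha_i(t)\in[0,1]$ at time $t$. The confidence threshold is $\epsilon>0$, and $\norm{\cdot}$ is the Euclidean norm.

\begin{definition}
The edge $(i,i+1)$ is \emph{open} at time $t$ if $\norm{x_i(t)-x_{i+1}(t)}\le\epsilon$, and \emph{closed} otherwise. A \emph{wall} is an edge that is closed at all times.
\end{definition}

Let $\tilde E(t)$ be the set of edges selected for update at time $t$. Let $\N_i(t)$ consist of $i$ and the agents joined to $i$ by an open edge of $\tilde E(t)$. The opinions evolve by
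\begin{equation}\label{model}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|\N_i(t)|}\sum_{k\in\N_i(t)}x_k(t).
\end{equation}

When $\tilde E(t)$ is a matching and the stubbornness is constant, this is the Deffuant update. For the Deffuant model on $\Z$ with uniform initial opinions, Lanchier \cite{L} proved that the critical value of $\epsilon$ is $1/2$. H\"aggstr\"om \cite{H} gave a second proof and showed that the opinions converge to $1/2$ above the critical value. His method was extended to other initial laws in \cite{HH} and to vector opinions in \cite{Hi}. In all these works, the two members of a pair move equally, so the sum of their opinions is conserved.

A distinctive feature of \cite{mHK2} is that the two members of a pair may move by different amounts. Does the phase transition survive, and does the stubbornness move it? The same question arises for the group interaction, where the factor $1/|\N_i(t)|$ also breaks conservation. The difficulty is that the amounts gained and lost are correlated with the opinions through the confidence threshold.

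Li \cite{inf} studies the mixed model on infinite graphs, assuming equal rates within a pair or, for the group interaction, that all edges are open at some time. Fortunato's simulations \cite{F} suggest the critical value $1/2$ for the HK model on graphs of bounded mean degree. For a continuous-time variant on finite connected graphs, Lanchier and Li \cite{LL} bound the probability of consensus away from zero when $\epsilon>3/4$. Without a confidence threshold, almost sure convergence of asynchronous averaging on infinite graphs of bounded degree is proved in \cite{EPP}. We know of no earlier proof of a phase transition on $\Z$ for unequal rates or for the HK model.

We consider two settings. For the \emph{pair interaction}, there is a filtration $(\F_t)$ such that
\begin{itemize}
\item the vectors $(x_i(0),\lambda_i)$, $i\in\Z$, are $\F_0$-measurable, bounded, independent and identically distributed, with $\lambda_*\le\lambda_i\le1$ for a constant $\lambda_*>0$,
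\item $\tilde E(t)$ is an $\F_t$-measurable matching and $\alpha(t)$ is $\F_{t+1}$-measurable, and
\item given $\F_t$, the vectors $(\alpha_i(t),\alpha_{i+1}(t))$, $(i,i+1)\in\tilde E(t)$, are independent, and $\E(1-\alpha_i(t)\mid\F_t)=\lambda_i$ for every matched agent $i$.
\end{itemize}
Thus the matching may be chosen by an adversary who knows the whole past, but not the stubbornness about to be drawn. For the \emph{group interaction},
\begin{itemize}
\item $d=1$, the $x_i(0)$ are independent and uniform on $[0,1]$, and $\tilde E(t)$ is the set of all edges,
\item the $\alpha_i(t)$ are independent of each other and of $x(0)$, with a law that may depend on $t$ but not on $i$, and
\item $\lambda(t)=\E(1-\alpha_0(t))$ satisfies $\sum_t\lambda(t)=\infty$.
\end{itemize}
These settings include
\begin{itemize}
\item the synchronous HK model on $\Z$, where $\alpha_i(t)=0$,
\item the HK model in which each agent updates independently with probability $p>0$ at each step, where $\alpha_i(t)\in\{0,1\}$, and
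\item the Deffuant model with Poisson clocks. Put the clocks in $\F_0$. Give a ring depth $0$ if there is no earlier ring on the same or an adjacent edge, and otherwise one more than the largest depth of those rings. The rings of depth $t$ form the matching $\tilde E(t)$.
\end{itemize}

\section{Main results}
For the pair interaction, set
$$c=\frac{\E(x_0(0)/\lambda_0)}{\E(1/\lambda_0)}\qquad\hbox{and}\qquad R=\esssup\norm{x_0(0)-c}.$$

\begin{theorem}\label{pair}
Under the pair interaction, every opinion converges almost surely. Assume further that $c$ lies in the support of $x_0(0)$.
\begin{itemize}
\item[(i)] If $\epsilon<R$, then almost surely there are infinitely many walls on both sides of the origin.
\item[(ii)] If $\epsilon>R$ and every edge is selected infinitely often, then $x_i(t)\to c$ for all $i$ almost surely.
\end{itemize}
\end{theorem}

So the critical value depends neither on the order of the meetings nor on the fluctuations of the stubbornness. For uniform opinions on $[0,1]$, it is $1/2$ whenever $\lambda_0$ is independent of $x_0(0)$. Dependence can raise it: $\lambda_i=1/(1+x_i(0))$ gives $c=R=5/9$. Constant stubbornness and Poisson clocks give back \cite[Theorem 3.1(a)]{Hi}. The transition is also visible in the finite populations of \cite{mHK2}.

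\begin{corollary}\label{finite}
Consider the pair interaction on the path $\{1,\dots,n\}$, with every edge selected infinitely often and $c$ in the support of the initial opinions. As $n\to\infty$, the probability that all opinions have the same limit tends to $0$ if $\epsilon<R$ and to $1$ if $\epsilon>R$, uniformly over the selection rules.
\end{corollary}

For the group interaction, let $\rho$ be the probability that $(0,1)$ is a wall. By ergodicity, it is also the almost sure density of walls. Set
$$\Lambda=\limsup_{t\to\infty}\ \esssup\,(1-\alpha_0(t))\in[0,1].$$

\begin{theorem}\label{group}
Under the group interaction, every opinion converges almost surely.
\begin{itemize}
\item[(i)] If $\epsilon<1/2$, then $\rho>0$, and almost surely the agents between any two consecutive walls have a common limit.
\item[(ii)] If $\epsilon>1/2+\Lambda/96$, then $x_i(t)\to1/2$ for all $i$ almost surely.
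\end{itemize}
\end{theorem}

In particular, the synchronous HK model on $\Z$ fragments for $\epsilon<0.5$ and reaches a consensus for $\epsilon\ge0.511$. If $\Lambda=0$, as for $\alpha_i(t)=t/(t+1)$, the critical value is exactly $1/2$. We do not decide between consensus and fragmentation for $1/2\le\epsilon\le1/2+\Lambda/96$ in Theorem \ref{group}, or for $\epsilon=R$ in Theorem \ref{pair}.

\section{The mixed model on the line}
As in \cite{H}, we look for a long stretch of moderate opinions whose middle stays moderate forever. The main step is Lemma \ref{far}, which bounds the influence of distant agents at all times and without a conservation law. It combines two facts. The total influences of the agents are close to fixed weights when summed over long intervals, however the meetings are chosen. Total positivity then turns control of these sums into control of a single opinion.

\begin{definition}
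A nonnegative matrix $W$ indexed by $\Z$ is \emph{totally positive of order two} (TP$_2$) if $W(i,j')W(i',j)\le W(i,j)W(i',j')$ whenever $i<i'$ and $j<j'$.
\end{definition}

Products of banded TP$_2$ matrices are TP$_2$ by the Cauchy-Binet formula; see \cite{K}. Write \eqref{model} as $x(t+1)=B_tx(t)$. The matrix $B_t$ is tridiagonal and $B_t(i,i)\ge B_t(i,i\pm1)$. It is therefore TP$_2$, because $B_t(i,j')B_t(i',j)>0$ forces $j=i$ and $j'=i'=i+1$.

\begin{definition}
Let $K\ge1$ be a constant and let $\pi_i\in[1,K]$ be $\F_0$-measurable weights. A sequence of $\F_{t+1}$-measurable stochastic matrices $W_t$ indexed by $\Z$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] $W_t$ is TP$_2$, $W_t(i,i)\ge1/9$, and $W_t(i,j)=0$ for $|i-j|>5$,
\item[(A2)] $\bar W_t=\E(W_t\mid\F_t)$ satisfies $\pi_i\bar W_t(i,j)=\pi_j\bar W_t(j,i)$, and
\item[(A3)] there is an $\F_t$-measurable partition of the rows of $W_t$ into groups of at most three, such that the groups are independent given $\F_t$.
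\end{itemize}
Two indices $i,j$ are \emph{linked} if $\sum_t\bar W_t(i,j)=\infty$. The \emph{classes} are the connected components of this relation.
\end{definition}

Admissibility is preserved by translations and reflections of $\Z$. In Lemmas \ref{exp}, \ref{conv} and \ref{far}, $(W_t)$ is admissible and $Q_t=W_{t-1}\cdots W_0$. We write $\E_t=\E(\,\cdot\mid\F_t)$. The first two lemmas rest on supermartingales built from convex functions, a familiar device for averaging processes that are balanced in mean \cite{TL,LL}.

\begin{lemma}\label{exp}
Let $u:\Z\to[-1,1]$ be $\F_0$-measurable and constant on each side of a fixed finite interval. Set
$$M_t=\sum_i\pi_i\big((Q_tu)_i-u_i\big),\qquad Z_t=\sum_i\pi_i\big((Q_tu)_i^2-u_i^2\big),\qquad\kappa=\frac1{243K^2}.$$
Then, for $0<\theta\le1$ and $a>0$,
$$P\big(|M_t|+\theta Z_t\ge a\ \hbox{for some}\ t\mid\F_0\big)\le2e^{-\kappa\theta a}.$$
\end{lemma}

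\begin{proof}
All sums below have finitely many nonzero terms. Let $v=Q_tu$, $v'=W_tv$ and $\Delta_i=v_i'-v_i$. By (A2), for any function $\phi$,
\begin{equation}\label{balance}
\E_t\sum_{i,j}\pi_iW_t(i,j)\big(\phi(v_j)-\phi(v_i)\big)=0.
\end{equation}
Let $V_i=\sum_jW_t(i,j)(v_j-v_i')^2$, so that $V_i\ge\Delta_i^2/9$. Taking $\phi(s)=s$ and $\phi(s)=s^2$ gives $\E_tM_{t+1}=M_t$ and
\begin{equation}\label{energy}
\E_t(Z_{t+1}-Z_t)=-\sum_i\pi_i\E_tV_i\le-\frac19\sum_i\E_t\Delta_i^2.
\end{equation}
Fix a sign and let $Y_t=\pm M_t+\theta Z_t$. Then $Y_{t+1}-Y_t=\sum_JX_J$, where $J$ runs over the groups in (A3) and
$$X_J=\sum_{i\in J}\pi_i\Delta_i\big(\pm1+\theta(v_i+v_i')\big).$$
We have $|X_J|\le18K$ and $X_J^2\le27K^2\sum_{i\in J}\Delta_i^2$. Put $s=\kappa\theta$. By independence and the inequality $e^b\le1+b+b^2$ for $|b|\le1$,
$$\E_te^{s(Y_{t+1}-Y_t)}\le\exp\Big(\big(-s\theta/9+27K^2s^2\big)\sum_i\E_t\Delta_i^2\Big)=1.$$
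Thus $e^{sY_t}$ is a nonnegative supermartingale starting at $1$. Apply the maximal inequality for each sign.
\end{proof}

\begin{lemma}\label{conv}
Almost surely, $Q_t(i,j)$ converges for all $i,j$. The limit depends on $i$ only through its class, and is zero if that class is infinite.
\end{lemma}

\begin{proof}
Fix $j$ and take $u=\one_{\{j\}}$ above, so that $v_i(t)=Q_t(i,j)$. Since $Z_t\ge-K$, \eqref{energy} shows that almost surely $\Delta_i\to0$ and $\sum_t\E_tV_i<\infty$ for each $i$.

For $s\ge0$, let $F_t(s)=\sum_i\pi_i(v_i(t)-s)^+$. By Jensen's inequality and \eqref{balance}, this is a nonnegative supermartingale. Almost surely it converges for all rational $s\ge0$, so the convex functions $F_t$ converge on $(0,\infty)$ to a convex function $F$. If $a>0$ is a limit point of $v_i(t)$, then $F(s)-(a-s)^+$ is a limit of convex functions, and hence $F$ is not differentiable at $a$. So $v_i(t)$ has at most countably many limit points. They form an interval because $\Delta_i\to0$. Therefore $v_i(t)$ converges.

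Since $V_i$ is a variance, $V_i\ge W_t(i,i)W_t(i,k)(v_i-v_k)^2$. Hence
$$\sum_t\bar W_t(i,k)\big(v_i(t)-v_k(t)\big)^2<\infty,$$
and linked indices have the same limit. Finally, Fatou's lemma gives $\sum_i\lim_tv_i(t)\le\lim_tF_t(0)<\infty$, so the limit vanishes on infinite classes.
\end{proof}

The next lemma is deterministic. It takes the place of H\"aggstr\"om's estimates for symmetric pairwise averaging \cite{H}.

\begin{lemma}\label{tp}
Let $Q$ be a banded TP$_2$ stochastic matrix with positive diagonal. Set $w_j=\sum_i\pi_iQ(i,j)$, $S_m=w_0+\dots+w_m$ and
$$\Phi^+=\sum_{j<0\le i}\pi_iQ(i,j),\qquad\Phi^-=\sum_{i<0\le j}\pi_iQ(i,j).$$
Let $L\ge0$. Assume that $\Phi^-\le2\Phi^++S_L/2$ and that $|\sum_{j=L}^mw_ju_j|\le\delta S_m$ for all $m\ge L$. Then $|\sum_{j\ge L}Q(0,j)u_j|\le13\delta$.
\end{lemma}

\begin{proof}
Let $q_j=\sum_{i\ge0}\pi_iQ(i,j)$. For $m\ge0$ we have $q_m>0$, and we set
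$$h_m=Q(0,m)/q_m,\qquad b_m=q_m/w_m\le1,\qquad f_m=h_mb_m=Q(0,m)/w_m.$$
Let $j\le m$. Summing the TP$_2$ inequalities for the rows $0\le i$, and then for the rows $i<0\le i'$, we get
$$h_mq_j\le Q(0,j)\qquad\hbox{and}\qquad(w_m-q_m)q_j\le(w_j-q_j)q_m.$$
Hence $h$ is nonincreasing, $b$ is nondecreasing, and $h_m\sum_{j\le m}q_j\le1$. Since $\Phi^+=\sum_{j<0}q_j$, for $m\ge L$ we have
$$S_m\le\sum_{j=0}^mq_j+\Phi^-\le2\sum_{j\le m}q_j+\frac{S_m}2.$$
It follows that $h_mS_m\le4$. Also $(f_{m+1}-f_m)^+\le h_m(b_{m+1}-b_m)$, and $f_m=0$ for large $m$. Therefore
\begin{align*}
\sum_{m\ge L}|f_m-f_{m+1}|S_m&=\sum_{m\ge L}(f_m-f_{m+1})S_m+2\sum_{m\ge L}(f_{m+1}-f_m)^+S_m\\
&\le f_LS_L+\sum_{m>L}Q(0,m)+8\le13.
\end{align*}
The claim now follows from summation by parts:
$$\sum_{j\ge L}Q(0,j)u_j=\sum_{m\ge L}(f_m-f_{m+1})\sum_{j=L}^mw_ju_j.$$
\end{proof}

\begin{definition}
For $u:\Z\to\mathbf{R}$, let $u^L_j=u_j\one\{|j|>L\}$. We call $u$ \emph{$(L,\beta)$-flat} if
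$$\Big|\sum_{j=L+1}^m\pi_ju_j\Big|\le\beta m\quad\hbox{and}\quad\Big|\sum_{j=-m}^{-L-1}\pi_ju_j\Big|\le\beta m\quad\hbox{for all}\ m>L.$$
\end{definition}

If the Ces\`aro means of $\pi_ju_j$ converge in both directions to limits of absolute value less than $\beta$, then $u$ is $(L,\beta)$-flat for all large $L$.

\begin{lemma}\label{far}
For $0<\delta\le1$, there are $\beta>0$ and numbers $\eta_L\to0$, depending only on $\delta$ and $K$, with the following property. Let $u:\Z\to[-1,1]$ be $\F_0$-measurable. On the event that $u$ is $(L,\beta)$-flat, with probability at least $1-\eta_L$ given $\F_0$,
\begin{itemize}
\item[(a)] $|(Q_tu^L)_i|\le\delta$ for all $t\ge0$ and $|i|\le3$, and
\item[(b)] $(Q_tr^L)_i\le\delta$ for all $t\ge0$, $|i|\le3$ and all $(L,\beta)$-flat $r:\Z\to[0,1]$.
\end{itemize}
\end{lemma}

Since (b) holds for all $r$ at once, it applies to vectors $r$ that depend on the future.

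\begin{proof}
We may assume that $L$ is large. Treat the seven rows and the two half-lines separately. After a translation, possibly a reflection, and a change of $L$ by at most $4$, it suffices to bound $|\sum_{j\ge L}Q_t(0,j)u_j|$ by $\delta/2$ when
$$\Big|\sum_{j=L}^m\pi_ju_j\Big|\le2\beta m\quad\hbox{for all}\ m\ge L,$$
and likewise for $r$. We use the notation of Lemma \ref{tp} for $Q=Q_t$.

Let $\gamma=\delta/104$ and $\kappa'=\kappa\gamma^2/(4K)$. If $v:\Z\to[-1,1]$ is $\F_0$-measurable and supported on $[1,m]$, the corresponding processes in Lemma \ref{exp} satisfy $M_t=\sum_j(w_j-\pi_j)v_j$ and $Z_t\ge-Km$. Taking $\theta=\gamma/(2K)$ and $a=\gamma m/2$ gives
\begin{equation}\label{dev}
P\Big(\sup_t\Big|\sum_j(w_j-\pi_j)v_j\Big|>\gamma m\ \Big|\ \F_0\Big)\le2e^{-\kappa'm}.
\end{equation}
Choose $\beta\le\gamma/(3K)$ so small that, for every $m$, at most $e^{\kappa'm/2}$ sets $A\subset\{1,\dots,m\}$ have $|A|\le3\beta m$. For each $m\ge L$, apply \eqref{dev} to $\one_{[1,m]}$, to $u\one_{[L,m]}$ and to all these $\one_A$. Outside an event of probability at most $6\sum_{m\ge L}e^{-\kappa'm/2}$, we obtain
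$$S_m\ge\frac m2,\qquad\Big|\sum_{j=L}^mw_ju_j\Big|\le2\gamma m,\qquad\sum_{j\in A}w_j\le2\gamma m$$
for all $t$, all $m\ge L$ and all such $A$. Now $0\le r_j\le1$ and $\sum_{j=L}^mr_j\le2\beta m$. So $\sum_{j=L}^mw_jr_j$ is at most the sum of the $\lceil2\beta m\rceil$ largest of $w_1,\dots,w_m$, which is at most $2\gamma m$ once $\beta L\ge1$.

Next, apply Lemma \ref{exp} to the vector $\one\{j<0\}$. Here $M_t=\Phi^+-\Phi^-$, and $Z_t\ge-2\Phi^-$ because $1-s^2\le2(1-s)$. Take $\theta=1/4$ and $a=L/8$. Outside an event of probability at most $2e^{-\kappa L/32}$, we get $\Phi^-\le2\Phi^++L/4$ for all $t$.

Outside both exceptional events, Lemma \ref{tp} applies to $u$ and to every $r$, with $4\gamma$ in place of $\delta$. It gives the bound $52\gamma=\delta/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{pair}]
Let $W_t=B_t$, $\pi_i=1/\lambda_i$ and $K=1/\lambda_*$. Both $\pi_i\bar W_t(i,i+1)$ and $\pi_{i+1}\bar W_t(i+1,i)$ equal $1/2$ if $(i,i+1)$ is open and selected, and $0$ otherwise. So $(W_t)$ is admissible, and two neighbors are linked exactly when their edge is both open and selected infinitely often.

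Let $y_j=x_j(0)-c$, so that $\E(\pi_jy_j)=0$ and $x(t)-c=Q_ty$. By scaling, assume $R\le1$. Fix $0<\delta\le1$, and take $\beta,\eta_L$ from Lemma \ref{far} for $\delta/d$. Call $k$ an \emph{$L$-site} if every coordinate of $y$ is $(L,\beta)$-flat when the origin is moved to $k$. By the strong law of large numbers, the probability of this tends to $1$ as $L\to\infty$. If $k$ is an $L$-site, then with probability at least $1-d\eta_L$ given $\F_0$,
\begin{equation}\label{tail}
\Big\|\sum_{|j-k|>L}Q_t(i,j)y_j\Big\|\le\delta\quad\hbox{for all}\ t\ge0\ \hbox{and}\ |i-k|\le1.
\end{equation}

A finite class eventually stops interacting with the other agents. Its rows in $Q_t$ are therefore supported on a finite set that does not depend on $t$, and by Lemma \ref{conv} its opinions have a common limit. If the class of $k$ is infinite, then Lemma \ref{conv} and \eqref{tail} give $\limsup_t\norm{x_k(t)-c}\le\delta$, outside an event whose probability tends to $0$ as $L\to\infty$. As $\delta$ is arbitrary, the opinions in infinite classes tend to $c$ almost surely. Thus all opinions converge, and linked agents have the same limit.

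(i) Choose $\delta$ with $\epsilon+2\delta<R$. Call an $L$-site $k$ \emph{good} if $\norm{y_k}>\epsilon+2\delta$ and $\norm{y_j}\le\delta$ for $0<|j-k|\le L$. These conditions have positive probability and are independent of $k$ being an $L$-site. So for large $L$, good sites have positive density by the ergodic theorem.

Let $k$ be good and let \eqref{tail} hold. If both edges at $k$ are closed before time $t$, then $x_k(t)=x_k(0)$ and $Q_t(k\pm1,k)=0$. Hence $\norm{x_{k\pm1}(t)-c}\le2\delta$, and both edges are closed at time $t$. By induction they are walls. The first good site to the right of any given $n$ is $\F_0$-measurable, so there is a wall to the right of $n$ with probability at least $1-d\eta_L$. Let $L\to\infty$. The left side is symmetric.

(ii) Choose $\delta$ with $R+2\delta<\epsilon$. This time, call an $L$-site $k$ \emph{good} if $\norm{y_j}\le\delta$ for all $|j-k|\le L$. At a good site, \eqref{tail} implies $\norm{x_k(t)-c}\le2\delta$ for all $t$. As in (i), it follows that almost surely some agent has its limit within $2\delta$ of $c$. All opinions stay within $R$ of $c$, so both edges at this agent are open at all large times. The agent is thus linked to its two neighbors, which have the same limit. By induction $\Z$ is a single class, and all opinions tend to $c$.
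\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{finite}]
Extend the path to $\Z$ by adding independent agents that are never matched. Define good sites as in (i) if $\epsilon<R$, and as in (ii) if $\epsilon>R$. For fixed large $L$, the probability that $\{2,\dots,n-1\}$ contains a good site tends to $1$ and does not depend on the selection rule. At the first such site, \eqref{tail} holds with conditional probability at least $1-d\eta_L$. This produces a wall in the path if $\epsilon<R$, and makes the path a single class if $\epsilon>R$. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

From now on we consider the group interaction and write $y_i(t)=x_i(t)-1/2$. The following is a local form of \cite[Lemma 5]{inf}.

\begin{lemma}\label{open}
An open edge stays open.
\end{lemma}

\begin{proof}
Let $a_i=(1-\alpha_i(t))/|\N_i(t)|$. Let $D_i=y_{i+1}(t)-y_i(t)$ if $(i,i+1)$ is open, and $D_i=0$ otherwise. If $(i,i+1)$ is open, then $a_i,a_{i+1}\le1/2$ and
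$$y_{i+1}(t+1)-y_i(t+1)=a_iD_{i-1}+(1-a_i-a_{i+1})D_i+a_{i+1}D_{i+1}.$$
This is a convex combination of numbers in $[-\epsilon,\epsilon]$.
\end{proof}

The matrices $B_t$ satisfy (A2) with the weights $|\N_i(t)|$, but these grow as edges open. To obtain fixed weights, we split agent $i$ into three \emph{cells} $3i-1$, $3i$ and $3i+1$. The central cell $3i$ is always \emph{awake}. The cells $3i+1$ and $3i+2$ are awake when the edge $(i,i+1)$ is open, and \emph{asleep} otherwise. Thus agent $i$ has $|\N_i(t)|$ awake cells. Set
$$W_t(j,j')=\frac{B_t(i,i')}{|\N_{i'}(t)|}\quad\hbox{if $j$ and $j'$ are awake cells of $i$ and $i'$}.$$
Set $W_t(j,j)=1$ if $j$ is asleep, and let all other entries be zero.

This sequence is admissible with $\pi_j=1$, where $\F_t$ is generated by the initial opinions and the $\alpha(s)$, $s<t$. Indeed, $W_t$ is stochastic and block diagonal, and its blocks are intervals. Each block is either a sleeping cell, or is obtained from a block of $B_t$ by repeating rows and columns in order and rescaling columns. So $W_t$ is TP$_2$, and the rest of (A1) follows from $B_t(i,i)\ge1/3$ and tridiagonality. For (A2), entries between cells of one agent are symmetric, and
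$$\bar W_t(j,j')=\frac{\lambda(t)}{|\N_i(t)|\,|\N_{i'}(t)|}$$
for awake cells of agents $i\ne i'$ joined by an open edge. For (A3), group the cells by agent. By Lemma \ref{open}, the cells $3i$ and $3i+3$ are linked unless $(i,i+1)$ is a wall.

We start this sequence at a fixed time $T$, and now write $Q_t=W_{t-1}\cdots W_T$. For a cell $j$ of agent $i$, let $z_j=y_i(\tau)$, where $\tau\ge T$ is the first time from $T$ on at which $j$ is awake. If $j$ never wakes, any value $z_j\in[-1/2,1/2]$ will do. By induction on $t\ge T$, $(Q_tz)_j$ equals $y_i(t)$ if $j$ is awake at time $t$, and $z_j$ otherwise. In particular,
\begin{equation}\label{rep}
y_i(t)=(Q_tz)_{3i}\quad\hbox{for all}\ t\ge T.
\end{equation}

\begin{lemma}\label{walls}
If $\rho>0$, then almost surely every agent lies between two walls, and the opinions between consecutive walls have a common limit.
\end{lemma}

\begin{proof}
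The process is a shift-equivariant function of the independent and identically distributed vectors $(x_i(0),(\alpha_i(t))_{t\ge0})$. So the first claim follows from ergodicity. The central cells between consecutive walls lie in one class, and their rows in $Q_t$ are supported between those walls. Apply Lemma \ref{conv} to \eqref{rep}.
\end{proof}

A stretch of moderate opinions inserted near the origin may break walls arbitrarily far away. Each broken wall wakes two cells, and their values could bias the outcome. The next lemma bounds this bias. The point is that an edge opens when its gap is nearly $\epsilon$, so the opinion on the undisturbed side nearly determines both values.

An \emph{$n$-modification} $y'$ of $y$ is a process with the same stubbornness variables and the same initial opinions outside $[-n,n]$. We require that $|y_i'(0)|\le1/2$ and that $(y(0),y'(0))$ be independent of the stubbornness variables. The choice $y'=y$ is allowed. We include both initial configurations in $\F_0$, and write $Q'_t,z'$ for the representation \eqref{rep} of $y'$.

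\begin{lemma}\label{bias}
For $0<\delta\le1$, there is $T$ with the following property. For each $n>T$, let $y'$ be an $n$-modification and let $L=3(n-T)$. Then, with probability tending to $1$ as $n\to\infty$,
\begin{equation}\label{biasineq}
\Big|\sum_{|j|>L}Q'_t(3i,j)z'_j\Big|\le\frac{\rho\Lambda\epsilon}{12}+\delta\quad\hbox{for all}\ t\ge T\ \hbox{and}\ |i|\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_T$ be the probability that an edge is closed at time $T$ in $y$. By Lemma \ref{open}, $\rho_T$ decreases to $\rho$. Set
$$h=\frac\epsilon4\,\sup_{t\ge T}\ \esssup\,(1-\alpha_0(t)),\qquad\omega_i=\sup_{s,t\ge T}|y_i(s)-y_i(t)|.$$
We define three vectors $\zeta,g,r$ on the positive cells from the unmodified process $y$. Suppose that $(i,i+1)$ is closed at time $T$, and let $\sigma$ be the sign of $y_{i+1}(T)-y_i(T)$. On the two cells of this edge, set
$$\zeta_{3i+1}=y_{i+1}(T)-\sigma(\epsilon-h),\quad\zeta_{3i+2}=y_{i+1}(T),\quad g_{3i+1}=h,\quad g_{3i+2}=0.$$
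On both cells, let $r=\min(1,2\omega_{i+1})$ if the edge is a wall, and $r=1$ if it is not. On every remaining cell $j$, of agent $i$ say, let $\zeta_j=y_i(T)$ and $g_j=r_j=0$. On the negative cells use the mirror image of this rule. The vectors $\zeta$ and $g$ are $\F_T$-measurable. Also $|\zeta_j|\le1/2$, since $\zeta_{3i+1}$ lies between $y_i(T)$ and $y_{i+1}(T)$.

By the ergodic theorem, the three vectors have Ces\`aro limits in both directions. For $\zeta$ the limit is $0$, because replacing $y(0)$ by $-y(0)$ preserves the law and changes the sign of $\zeta$. For $g$ it is $\bar g=h\rho_T/3$. For $r$ it is at most
$$\rho_T-\rho+2\,\E\big(\omega_1\one\{(0,1)\ \hbox{is a wall}\}\big).$$
This tends to $0$ as $T\to\infty$: the expectation vanishes if $\rho=0$, and Lemma \ref{walls} applies if $\rho>0$. Take $\beta$ from Lemma \ref{far} for $\delta/4$. Fix $T$ so large that the limit for $r$ is less than $\beta/2$ and $\bar g\le\rho\Lambda\epsilon/12+\delta/4$.

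Now raise $r$ to $1$ on the cells with $L<|j|\le3(n+T+1)$. There are only $6T+3$ of them on each side. Hence $\zeta$, $g-\bar g$ and $r$ are all $(L,\beta)$-flat with probability tending to $1$ as $n\to\infty$. Choose $z'_j=\zeta_j$ for the cells with $|j|>L$ that never wake in $y'$. We claim that
\begin{equation}\label{claim}
|z'_j-\zeta_j|\le g_j+r_j\quad\hbox{for all}\ |j|>L.
\end{equation}

This is clear where $r_j=1$, so by symmetry let $j>3(n+T+1)$. Influence travels one agent per step, so $y'_i(t)=y_i(t)$ for $i>n+T$ and $t\le T$. Hence $z'_j=\zeta_j$ if $j$ is awake at time $T$. It remains to consider the cells of a wall $(i,i+1)$ of $y$, with $i>n+T$, that opens in $y'$ at a time $\tau>T$.

Before $\tau$ this edge is closed in both processes, so $y'_{i+1}(t)=y_{i+1}(t)$ for $t\le\tau$. This gives $|z'_{3i+2}-\zeta_{3i+2}|\le\omega_{i+1}$. For the other cell, let
$$G(t)=\sigma\big(y_{i+1}(t)-y'_i(t)\big),\qquad\hbox{so that}\ G(T)>\epsilon.$$
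For $T\le t<\tau$, each endpoint of the edge has at most one open edge. So in one step, $y'_i$ moves by at most $2h\le\epsilon/2$, and $y_{i+1}$ by at most $\min(\epsilon/2,\omega_{i+1})$. In particular $G$ cannot jump over $[-\epsilon,\epsilon]$. Hence $G(\tau-1)>\epsilon$ and
$$\epsilon-2h-\omega_{i+1}\le G(\tau)\le\epsilon.$$
Since $z'_{3i+1}=y_{i+1}(\tau)-\sigma G(\tau)$, we get $|z'_{3i+1}-\zeta_{3i+1}|\le h+2\omega_{i+1}$. This proves \eqref{claim}.

As $Q'_t$ is stochastic, \eqref{claim} bounds the left side of \eqref{biasineq} by
$$\bar g+|(Q'_t\zeta^L)_{3i}|+|(Q'_t(g-\bar g)^L)_{3i}|+(Q'_tr^L)_{3i}.$$
Apply Lemma \ref{far} from time $T$, using (a) for $\zeta$ and $g-\bar g$, and (b) for $r$. Its constants do not depend on the modification. With probability tending to $1$, each of the last three terms is at most $\delta/4$ for all $t\ge T$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{group}]
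If $\rho>0$, the opinions converge by Lemma \ref{walls}. If $\rho=0$, all central cells lie in one class, so $Q_t(0,j)\to0$ for each $j$ by Lemma \ref{conv}. Then \eqref{rep} and Lemma \ref{bias} with $y'=y$ give $\limsup_t|y_0(t)|\le\delta$ almost surely, for every $\delta$. By translation invariance, $\rho=0$ therefore implies $x_i(t)\to1/2$ for all $i$ almost surely. It remains to decide whether $\rho$ vanishes.

We use $n$-modifications in which the initial opinions in $[-n,n]$ are redrawn independently and uniformly from subintervals. Such a process has the law of $y$ conditioned on an event of positive probability. So every almost sure property of $y$ holds for it as well.

(i) Let $\epsilon<1/2$ and suppose that $\rho=0$. Choose $\delta$ with $2\delta\le\epsilon$ and $\epsilon+3\delta<1/2$. Draw $y'_0(0)$ from $[1/2-\delta,1/2]$, and $y'_i(0)$ from $[-\delta,\delta]$ for $0<|i|\le n$. Fix $n$ so large that \eqref{biasineq} has positive probability, and work on that event.

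Assume that both edges at $0$ are closed in $y'$ before time $t$. If $t\le T$, then $|y'_i(t)|\le\delta$ for $0<|i|\le n-t$. If $t>T$, the cells with $3\le|j|\le L$ are awake from time $0$ and have $|z'_j|\le\delta$, while $Q'_t(\pm3,j)=0$ for $|j|\le2$. Together with \eqref{rep} and \eqref{biasineq}, this gives $|y'_{\pm1}(t)|\le2\delta$ in either case. Since $y'_0(t)\ge1/2-\delta$, both edges are closed at time $t$. By induction they are walls with positive probability, which contradicts $\rho=0$. The rest of (i) is Lemma \ref{walls}.

(ii) Let $\epsilon>1/2+\Lambda/96$ and suppose that $\rho>0$. A wall is closed at time $0$, so $\epsilon<1$ and $\rho\le(1-\epsilon)^2$. Since $\epsilon(1-\epsilon)^2\le1/8$ on $[1/2,1]$,
$$\frac{\rho\Lambda\epsilon}{12}\le\frac\Lambda{96}.$$
Choose $\delta$ with $\Lambda/96+2\delta<\epsilon-1/2$, and draw $y'_i(0)$ from $[-\delta,\delta]$ for $|i|\le n$. The cells with $|j|\le L$ are awake from time $0$ and have $|z'_j|\le\delta$. For large $n$, \eqref{rep} and Lemma \ref{bias} show that with positive probability
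$$|y'_0(t)|\le\Lambda/96+2\delta<\epsilon-1/2\quad\hbox{for all}\ t\ge T.$$
By Lemma \ref{walls}, $y'$ has a first wall $(k,k+1)$ with $k\ge0$, and $y'_k$ has the same limit as $y'_0$. Since $|y'_{k+1}(t)|\le1/2$, this wall is open for large $t$, a contradiction. Hence $\rho=0$, and all opinions tend to $1/2$.
\end{proof}

\end{document}
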